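# The Monroe Rule in Vote Streams: Approvals Can Cost More Memory than Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the memory needed to find an $\epsilon$-winning Monroe committee in a vote stream must grow with the committee size $k$. For small $\epsilon$, $m$ candidates and sufficiently many voters, the answer depends on the type of ballot. With approval ballots, $\Theta(\epsilon^{-2}km\log m)$ bits are necessary and sufficient when $k$ exceeds an absolute constant and $m$ is large enough in terms of $k$ and $\epsilon$. With Borda ballots, $m\log m\cdot\mathrm{poly}(\log k,1/\epsilon)$ bits suffice when $k\le\sqrt m$ and $\epsilon k\ge 25(2+\ln k)$. For fixed $\epsilon$, in the range where both results apply, rankings are thus cheaper than approvals by a factor of nearly $k$. This reverses the order suggested by the earlier bounds.

## 1 Introduction

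The rules of Chamberlin and Courant [7] and of Monroe [16] both choose a committee of size $k$ and give each voter a representative in it. They differ in one constraint: under Monroe's rule, all members represent the same number of voters.

Dey, Talmon and van Handel [10] studied these rules when the $n$ voters arrive one by one and cannot all be stored. Their goal is an *$\epsilon$-winning* committee, one that wins after at most $\epsilon n$ votes are changed. Their upper bounds grow polynomially with $k$, and are much larger for Borda ballots than for approval ballots. Their lower bounds use committees of size one.

This raises a basic question: *does a larger committee really need more memory?* For approximating the approval-based Chamberlin–Courant score it essentially does not, as sketches for maximum coverage show [3]. A voter who approves many candidates is easy to cover, so most of her ballot can be forgotten. Monroe's constraint undermines this reasoning, because such a voter may be needed to fill the quota of one particular member.

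We show that, for Monroe's rule with approval ballots and many candidates, the memory must grow linearly with $k$. In fact, storing a random sample of complete ballots is then optimal up to a constant factor. Borda ballots behave differently. For fixed $\epsilon$ and large $k\le\sqrt m$, it is enough to store about a $1/k$ fraction of each sampled ranking, and only logarithmic factors in $k$ remain. Table 1 gives the bounds.

| Rule | Bounds in [10] | This paper | Range of the new bound |
|---|---|---|---|
| Approval-M | $O(k^3m\log m)$ | $O(km(\log m+\log^7k))$ | all $m$ |
| Approval-M | $\Omega(m)$, for $k=1$ | $\Omega(km\log m)$ | $m\ge2^{k^\delta}$ |
| Approval-M | | $\Omega(k^{1-\delta}m\log m)$ | $m\ge2^{(\log k)^{3/\delta}}$ |
| Borda-M | $O(k^3m^5\log m)$ | $m\log m\cdot\mathrm{polylog}\,k$ | $m\ge k^2$ |

*Table 1: Space in bits, for fixed small $\epsilon,\delta>0$, large $k$ and many voters. Section 3 gives the dependence on $\epsilon$.*

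The main difficulty in the upper bounds is the definition of $\epsilon$-winning. Sampling readily gives a committee of nearly optimal score, and this is what the proofs in [10] estimate. Making that committee win takes a further argument, since a vote changed in favour of one member also helps every rival committee containing that member. For approval ballots we give a conversion (Claim 6), but it loses a factor of $k$, which on its own would cost $k^2$ in the sample size. We avoid this loss by running a regularized version of the rule on the sample.

### 1.1 Related Work

The closest work is [10], and we know of no later improvement of its bounds for Monroe's rule. Single-winner vote streams were studied by Bhattacharyya and Dey [5] and by Bhattacharyya, Dey and Woodruff [6].

Approval-based Chamberlin–Courant is the maximum coverage problem. The sketch of Bateni, Esfandiari and Mirrokni [3] preserves nearly optimal solutions in space $m/\epsilon^3$, up to logarithmic factors; see [1, 15] for streams of sets. Our lower bound also applies to approximating the score, so it separates the two rules. Kehne [13] shows that additive approximation of coverage takes $\Theta(\epsilon^{-2}k\log m)$ samples when $m\ge k^{1+\Omega(1)}$. As coverage itself illustrates, a bound on samples does not imply that the sampled ballots must be stored.

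Monroe's rule resembles capacitated clustering, for which small coresets are known [8]. Prabhu et al. [17] analyse such coresets through the dual of the assignment problem, which we also use. These works preserve costs in metric spaces, whereas we need exact optimality in a nearby election.

Several of our tools come from elsewhere. Goel, Kapralov and Khanna [11] used Ruzsa–Szemerédi graphs [18] for streaming lower bounds for matching. Our main graph is a product variant of a construction of Shangguan, Zhang and Ge [19]. Liberty et al. [14] proved that sampling is optimal for sketching all itemset frequencies, and our use of some candidates as data and others as queries is in the same spirit. Lemma 1 is a relative of Csiszár's inequality for convex sets of distributions [9] and of Austin's decompositions into concentrated measures [2]. The greedy estimate in Claim 4 is due to Skowron, Faliszewski and Slinko [20], who also use truncated rankings to approximate scores.

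## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. For a distribution $P$ and a function $f$, we write $P(f)$ for the expectation of $f$. Throughout, $\epsilon$ is below a sufficiently small absolute constant.

### 2.1 The Monroe Rule

An election has a set $C$ of $m\ge2$ candidates and a set $V$ of $n$ voters. A *committee* is a set of $k$ candidates. An *M-assignment* maps the voters to the members of a committee so that each member receives $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ voters.

In *Approval-M*, a vote is a subset of $C$. A voter's satisfaction is $1$ if she approves her representative and $0$ otherwise. In *Borda-M*, a vote is a ranking, and the satisfaction of $v$ with $c$ is $m-\mathrm{pos}_v(c)$. The *score* of a committee is the largest total satisfaction of an M-assignment. All committees of maximum score win.

### 2.2 Vote Streams

The algorithm knows $C,k,\epsilon$ and $n$, has free random bits, and sees each vote once.

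**Definition 1** ([10]). A committee is *$\epsilon$-winning* if it wins in some election obtained by changing at most $\epsilon n$ votes.

We call an algorithm *$\epsilon$-approximate* if, on every stream, it returns such a committee with probability at least $2/3$. Our algorithms fail with probability at most $m^{-k}/3$. An election is *large* if $n\ge(k/\epsilon)^{26}\log m$; this exponent is not optimized.

### 2.3 Tools from Probability Theory

We use two standard facts. By Hoeffding's inequality [12], the average of $n$ independent variables, each confined to an interval of length $b$, deviates from its mean by more than $x$ with probability at most $2e^{-2nx^2/b^2}$. If $z$ is a uniform sign vector and $Y_1,\dots,Y_N$ have Euclidean norm $y$, then
$$\mathbb E\max_i\langle z,Y_i\rangle\le y\sqrt{2\ln N}.\tag{1}$$

The next lemma lets us fix the outcome of an algorithm and still treat its input as a random sample, drawn from a slightly different electorate.

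**Lemma 1.** *Let $A\subseteq V^t$ have density $p>0$. There are distributions $Q$ on $V$ and $\mu$ on $A$ with the following properties, where $P$ is the empirical distribution of a tuple drawn from $\mu$.*

(a) *The total variation distance of $Q$ from uniform is at most $\sqrt{2\ln(1/p)/t}$.*

(b) *For all $h:V\to[-\frac12,\frac12]$ and $u>0$, we have $\Pr[Q(h)-P(h)>P(h^2)+2u/t]\le e^{-u}$.*

(c) *$\mathbb E P=Q$.*

*Proof.* Let $q$ maximize $F(q)=n^{-t/2}\sum_{x\in A}\prod_iq(x_i)$ over nonnegative Euclidean unit vectors. Put $Q(v)=q(v)^2$, and let $\mu(x)$ be proportional to $\prod_iq(x_i)$ on $A$.

Let $\beta=\sum_v\sqrt{Q(v)/n}$. The constant unit vector has value $p$, so $p\le F(q)\le\beta^t$. By Cauchy–Schwarz, the total variation distance is at most $\sqrt{1-\beta^2}$. This gives (a).

For $f\ge0$, maximality and homogeneity give
$$\mathbb E_\mu\prod_if(x_i)=F(qf)/F(q)\le Q(f^2)^{t/2}.$$
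Take $f=\sqrt{1-h}$ and use $-h-h^2\le\ln(1-h)\le-h$ to get
$$\mathbb E\exp\Big(\tfrac t2\big(Q(h)-P(h)-P(h^2)\big)\Big)\le1.$$
Markov's inequality gives (b). Jensen's inequality gives $Q(h)\le\mathbb EP(h)+\mathbb EP(h^2)$. Replacing $h$ by $sh$ and letting $s\to0$ from both sides gives (c). ∎

## 3 Results

Section 3.1 presents the algorithms, and Section 3.2 the lower bounds.

### 3.1 Upper Bounds

**Theorem 1.** *For large elections, Approval-M has an $\epsilon$-approximate streaming algorithm with space*
$$O\big(\epsilon^{-2}km\log m+\epsilon^{-4}km\log^7(k/\epsilon)\big).$$

**Theorem 2.** *For large elections with $k\le\sqrt m$ and $\epsilon k\ge25(2+\ln k)$, Borda-M has an $\epsilon$-approximate streaming algorithm with space*
$$O\big(\epsilon^{-3}m\log m\log^2(k/\epsilon)+\epsilon^{-9}m\log^{13}(k/\epsilon)\big).$$

The two proofs share an algorithm and five claims. We divide $\epsilon$ by five and find a $5\epsilon$-winning committee. After this rescaling we have $n\ge(k/\epsilon)^{25}\log m$ and, for Borda-M, $\epsilon k\ge5(2+\ln k)$. Put
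$$\tau=(\epsilon/k)^{10},\qquad\Lambda=\ln(1+1/\tau),\qquad\eta=\epsilon/\Lambda.$$

**Costs.** We define a true cost $d^*(v,c)$, a stored cost $d(v,c)$ and a precision $\gamma$.

- For Approval-M, both costs are $0$ if $v$ approves $c$ and $1$ otherwise. Put $\gamma=\eta^2/2$.
- For Borda-M, put
$$R=\Big\lceil\frac{(2+\ln k)m}{\epsilon k}\Big\rceil,\qquad\lambda=\frac{kR}m,\qquad\gamma=\frac{\eta^2}{256\lambda^2}.$$
Then $R\le m/4$, $k\le m/2$ and $1\le\lambda=O(\Lambda/\epsilon)$. Let $d^*(v,c)=(\mathrm{pos}_v(c)-1)/R$. For the top $R$ candidates of $v$, let $d$ be $d^*$ rounded down to a multiple of $\tau$. For the others, let $d=1$.

In both cases, the winners are the committees of minimum total true cost. Also $0\le d\le d^*\le k$, and $d^*\le d+\tau$ whenever $d<1$. The stored costs of one voter take $m$ bits for Approval-M and $\log\binom mR+O(R\Lambda)=O(R\Lambda)$ bits for Borda-M.

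**Prices.** Let $\psi(x)=(x+\tau)\ln(1+x/\tau)-x$. On $[0,1]$ we have $\psi'(x)=\ln(1+x/\tau)\in[0,\Lambda]$ and $\psi''\ge1/2$. For $\pi\in[0,1]^C$ and a distribution $P$ on $V$, define
$$p_v(\pi)=\max_c\big(\pi_c-d(v,c)\big)_+,\qquad H_P(\pi)=\frac1k\sum_c\big(\pi_c-\eta\psi(\pi_c)\big)-P\big(p(\pi)\big).$$
Here $p(\pi)$ is the function $v\mapsto p_v(\pi)$. Each $p_v$ is convex, monotone and $1$-Lipschitz in the maximum norm.

Let $G_P(T)$ be the maximum of $H_P$ over vectors supported on the committee $T$. On these vectors $H_P$ is $2$-Lipschitz in the maximum norm and $\eta/(2k)$-strongly concave. We call its unique maximizer the *prices of $T$ in $P$*.

A price can be read as a subsidy that a member pays to attract voters. The term $\psi$ lets each member leave a small part of his quota empty. We will fill that part with changed votes.

**The algorithm.** Let $t$ be a sufficiently large constant multiple of
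$$\epsilon^{-2}k\log(m/\epsilon)+\gamma^{-2}k\Lambda^3.$$
For each voter, keep an independent $\mathrm{Poisson}(2t/n)$ number of copies of her stored costs. Abort if the total exceeds $4t$ or ends below $t$. Otherwise, let $P$ be the empirical distribution of the sample, and return a committee $S$, determined by $P$, with
$$G_P(S)\le\min_TG_P(T)+\tau.$$

A search over all committees and a grid of prices finds $S$ with $O(k\log(m/\epsilon))$ further bits. Multiplying $t$ by the size of a stored vote gives the space bounds of both theorems. The algorithm aborts with probability at most $m^{-k}/6$. Given its size, the sample consists of independent uniform voters. We condition on this size and call it $t$ as well.

We first describe the assignment that corresponds to the prices.

**Claim 1.** *Let $\pi$ be the prices of $T$ in a distribution $P$. There is a randomized map $\Phi:V\to T\cup\{\bot\}$, with loads $\ell_c=\Pr_{v\sim P}[\Phi(v)=c]$, such that:*

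(a) *If $\Phi(v)=c$, then $p_v(\pi)=\pi_c-d(v,c)$ and $d(v,c)<1$. If $\Phi(v)=\bot$, then $p_v(\pi)=0$.*

(b) *For $c\in T$ we have $\ell_c\le(1-\eta\psi'(\pi_c))/k$, with equality if $\pi_c<1$.*

*Proof.* On vectors supported on $T$, the function $p_v$ is a maximum of affine functions indexed by $T\cup\{\bot\}$, where $\bot$ indexes zero. So the subgradients of $P(p(\cdot))$ are the load vectors of randomized choices of a maximizing index.

By optimality, there is such a choice for which $(1-\eta\psi'(\pi_c))/k-\ell_c$ is zero if $0<\pi_c<1$, nonnegative if $\pi_c=1$, and nonpositive if $\pi_c=0$. In the last case the voters of $c$ have $p_v(\pi)=0$, and we move the excess to $\bot$. If $\Phi(v)=c$ and $d(v,c)=1$, then $\pi_c=1$ and $p_v(\pi)=0$, and we move $v$ to $\bot$ too. ∎

Next we show that exchanging a few members changes the prices only a little. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

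**Claim 2.** *Let $\sigma$ and $\rho$ be the prices of $S$ and $T$ in $P$, and let $j=|T\setminus S|$. Then:*

(a) *$\eta\|\rho-\sigma\|_1\le4j$.*

(b) *For Approval-M, $\eta\|\rho-\sigma\|_1\le\sum_{c\in T\setminus S}(\rho_c+\tau)+\sum_{c\in S\setminus T}(\sigma_c+\tau)$.*

(c) *$P\big(p(\sigma\vee\rho)-p(\sigma\wedge\rho)\big)\le\|\rho-\sigma\|_1/k$.*

*Proof.* Take $\Phi_S$ and $\Phi_T$ from Claim 1, and let $U=\{c:\rho_c>\sigma_c\}\subseteq T$. If $\Phi_S$ can send $v$ into $U$, then $p_v(\rho)>p_v(\sigma)$, which forces $\Phi_T(v)\in U$. Hence the load of $U$ under $\Phi_T$ is at least the load of $U\cap S$ under $\Phi_S$. Since $\sigma_c<1$ on $U$ and $\psi'(0)=0$, Claim 1(b) gives
$$\eta\sum_{c\in U}\big(\psi'(\rho_c)-\psi'(\sigma_c)\big)\le|U\setminus S|.\tag{2}$$
Thus $\eta\sum_c(\rho_c-\sigma_c)_+\le2j$. Exchanging $S$ and $T$ and adding gives (a).

For approval ballots, $\Phi_S(v)=c$ implies $d(v,c)=0$, so $p_v(\rho)\ge\rho_c$. If $c\in U$, then $\Phi_T(v)$ therefore has $\rho$-price at least $\rho_c$. So (2) also holds for each set $\{c\in U:\rho_c>\theta\}$. Integrating over $\theta\in[-\tau,1]$ gives
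$$\eta\sum_{c\in U}(\rho_c+\tau)\ln\frac{\rho_c+\tau}{\sigma_c+\tau}\le\sum_{c\in U\setminus S}(\rho_c+\tau).$$
Now (b) follows from $y\ln(y/x)\ge y-x$ and symmetry.

For (c), we have $p_v(\sigma\vee\rho)-p_v(\sigma)=(p_v(\rho)-p_v(\sigma))_+\le(\rho_c-\sigma_c)_+$ for $c=\Phi_T(v)$. Likewise, $p_v(\sigma)-p_v(\sigma\wedge\rho)\le(\sigma_c-\rho_c)_+$ for $c=\Phi_S(v)$. Each difference is zero when the corresponding value is $\bot$. Take expectations and use that all loads are at most $1/k$. ∎

The next claim bounds the sampling error of a comparison between two committees by the distance between their prices.

**Claim 3.** *With probability at least $1-m^{-k}/6$, the output $S$ admits a distribution $Q$ on $V$ with the following properties, where $\pi$ denotes the prices of $S$ in $Q$.*

(a) *$Q$ is within total variation distance $\epsilon$ of uniform.*

(b) *$H_Q(\pi)\le\tau+\max_P\min_TG_P(T)$, where $P$ ranges over distributions on $V$.*

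(c) *For every committee $T$ there is a distribution $P$ in which the prices $\sigma$ of $S$ and $\rho$ of $T$ satisfy $\|\sigma-\pi\|_\infty\le\tau$ and*
$$H_Q(\rho)\ge H_Q(\pi)-\frac\gamma k\|\rho-\sigma\|_1-5\tau.$$

*Proof.* Put $\zeta=\eta\tau^2/(32k)$. Label each sample by its output $S$ and by the vector $\pi^\circ$ obtained by rounding the sample's prices of $S$ down to multiples of $\zeta$. There are $N\le(m(1+1/\zeta))^k$ labels. With the stated probability, the label obtained has probability at least $m^{-k}/(6N)$.

Fix such a label, and apply Lemma 1 to the set $A$ of samples carrying it. Since $\ln(6Nm^k)=O(k\log(m/\epsilon))$, we get (a). By Lemma 1(c),
$$H_Q(\pi)=\mathbb EH_P(\pi)\le\mathbb EG_P(S)\le\mathbb EH_P(\pi^\circ)+2\zeta=H_Q(\pi^\circ)+2\zeta.$$
The first inequality gives (b). Strong concavity gives $\|\pi-\pi^\circ\|_2^2\le8k\zeta/\eta=\tau^2/4$. Hence $\|\sigma-\pi\|_\infty\le\tau$ for every sample in $A$.

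Fix $T$. We need only one suitable sample in $A$, so no union bound over committees is required. Let $I=\lceil\log(1/\tau)\rceil$ and $\alpha=\gamma/(2I+2)$. For any $\rho\in[0,1]^C$ supported on $T$ and $-1\le i\le I$, let $\Delta^i$ be $\rho-\pi$ rounded towards zero to multiples of $2^{-i}$. Then $\Delta^{-1}=0$. For $i\ge0$, put
$$g_i=p(\pi+\Delta^i)-p(\pi+\Delta^{i-1}).$$

We have $|g_i|\le2^{-i}$, and $g_i$ is determined by $i$ and the integer vector $2^i\Delta^i$. This vector is supported on $S\cup T$, so at most $(4k)^s$ such vectors have $\ell_1$-norm $s$. If $s=0$, then $g_i=0$. Otherwise apply Lemma 1(b) with $h=\alpha2^ig_i$ and $u=s\ln(16k(I+1))$. The failure probabilities sum to at most $1/3$.

Now $s\le2^i\|\rho-\pi\|_1$ and $t\ge2\alpha^{-2}k\ln(16k(I+1))$. So some sample in $A$ satisfies, for all $\rho$ and $i$,
$$Q(g_i)-P(g_i)\le\alpha P(|g_i|)+\frac\alpha k\|\rho-\pi\|_1.\tag{3}$$

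Let $\sigma$ and $\rho$ be the prices of $S$ and $T$ in this sample. Every $\pi+\Delta^i$ lies between $(\sigma\wedge\rho)-\tau$ and $(\sigma\vee\rho)+\tau$. By Claim 2(c), $P(|g_i|)\le\|\rho-\sigma\|_1/k+2\tau$. Also $\|\rho-\pi\|_1\le\|\rho-\sigma\|_1+k\tau$.

The function $g=p(\rho)-p(\pi)$ is within $\tau$ of $\sum_ig_i$, so summing (3) gives
$$Q(g)-P(g)\le\frac\gamma k\|\rho-\sigma\|_1+4\tau.$$
Finally, $H_Q(\rho)-H_Q(\pi)=H_P(\rho)-H_P(\pi)-(Q(g)-P(g))$, and $H_P(\rho)=G_P(T)\ge G_P(S)-\tau\ge H_P(\pi)-\tau$. ∎

From now on, fix $S,Q,\pi$ as in Claim 3. For each rival committee $T$, fix its vectors $\sigma$ and $\rho$, and write
$$j=|T\setminus S|,\qquad M=\sum_{c\in T\setminus S}\rho_c+\sum_{c\in S\setminus T}\pi_c.$$

**Definition 2.** A *plan* is a distribution of pairs $(b,c)$, where $b$ is a vote and $c$ is uniform on $S$. Its *distance* is the total variation distance between $b$ and the vote of a uniform voter. With $r_T(b)=\max_{x\in T}(\rho_x-d^*(b,x))$, its *advantage* over $T$ is
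$$\Big(\frac1k\sum_x\rho_x-\mathbb E\,r_T(b)\Big)-\mathbb E\,d^*(b,c).$$

The expression in parentheses is a lower bound on the cost of any balanced assignment to $T$. The last term is the cost of a balanced assignment to $S$. The advantage is linear under mixing plans.

**Claim 4.** *There is a plan of distance at most $3\epsilon+\tau$ whose advantage over every $T$ is at least*
$$\frac{\eta M}{2k}-\frac\gamma k\|\rho-\sigma\|_1-7\tau.$$

*Proof.* Apply Claim 1 to $S$ and $Q$. Put $w_c=\eta\psi'(\pi_c)/k$ for all $c$, and $e_c=1/k-w_c-\ell_c\ge0$ for $c\in S$. Then $\sum_cw_c\le\epsilon$, and $e_c>0$ only if $\pi_c=1$. Define
$$J(x)=\sum_c(1/k-w_c)x_c-Q(p(x)).$$
By Claim 1(a),
$$\mathbb E\big[d(v,\Phi(v));\,\Phi(v)\ne\bot\big]+\sum_ce_c=J(\pi).\tag{4}$$

To *promote* $c$ in a vote is to add him to the approval set, or to move him to the top of the ranking. This makes his true cost zero and lowers no other cost. An unchanged vote satisfies $r_T\le p_v(\rho)$, and after promoting $c$ it satisfies $r_T\le p_v(\rho)+\rho_c$.

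Draw $v$ from $Q$, and pair her vote with $\Phi(v)$ if $\Phi(v)\ne\bot$. The remaining mass is $\sum_{c\in S}(w_c+e_c)$. Give each $c\in S$ a part of mass $w_c$ and a part of mass $e_c$. Promote $c$ in the first part. For Borda-M, promote $c$ in the second part too.

For Approval-M, (4) bounds the cost of this plan by $J(\pi)$, and the lower bound for $T$ is at least $J(\rho)$. For Borda-M, these two bounds are $J(\pi)-\sum e_c+\tau$ and $J(\rho)-\sum e_c$. In both cases the advantage is at least $J(\rho)-J(\pi)-\tau$.

Put $D(y,x)=\psi(y)-\psi(x)-\psi'(x)(y-x)$. Then
$$J(\rho)-J(\pi)=H_Q(\rho)-H_Q(\pi)+\frac\eta k\sum_cD(\rho_c,\pi_c).$$
The inequality $\ln z\ge2(1-z^{-1/2})$ gives $D(y,x)\ge(\sqrt{y+\tau}-\sqrt{x+\tau})^2$. In particular, $D(x,0)$ and $D(0,x)$ are both at least $(x-\tau)/2$. Thus $\sum_cD(\rho_c,\pi_c)\ge M/2-j\tau$, and Claim 3(c) gives the stated advantage.

For Approval-M, the distance is at most $2\epsilon$. For Borda-M, it remains to show that $\sum e_c\le\epsilon+\tau$. By (4) and $\psi(x)\le x\psi'(x)$, we have $\sum e_c\le J(\pi)\le H_Q(\pi)$. By Claim 3(b), it suffices to find for each $P$ a committee $T$ with $G_P(T)\le\epsilon$.

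We choose $T$ greedily, as in [20]. When $i$ seats remain, the unassigned voters have mass $i/k$. Each marks her $\lceil m/i\rceil$ favourite unelected candidates, or all of them if fewer remain. Some candidate is marked by mass at least $1/k$. Elect him and assign him mass $1/k$ of these voters, each at true cost at most $(m/i+k)/R$. Since $k^2\le m$, the total cost is at most
$$\frac{m(1+\ln k)/k+k}{R}\le\epsilon.$$
This cost bounds $G_P(T)$, because $p_v(x)\ge x_c-d^*(v,c)$ and $\psi\ge0$. ∎

A plan can be turned into an actual election with a very small loss.

**Claim 5.** *Given a plan of distance $\kappa$, one can change at most $(\kappa+\tau)n$ votes so that, for every $T$, the true cost of $T$ minus that of $S$ is at least $n(a_T-5\tau)$, where $a_T$ is the advantage over $T$.*

*Proof.* Couple a uniform voter with the pair $(b,c)$ so that $b$ differs from her vote with probability $\kappa$. Let every voter independently draw a pair from her conditional distribution, and take $b$ as her new vote.

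Since $n\tau^2\ge(k/\epsilon)^5\log m$, Hoeffding's inequality and a union bound give an outcome with two properties. First, the fraction of changed votes, the average of $d^*(b,c)$ and the averages of all the $r_T(b)$ are within $\tau$ of their means. Second, each member of $S$ receives $n/k\pm\tau n/k^2$ voters.

Moving at most $\tau n/k+k$ voters yields an M-assignment for $S$, at an extra cost of at most $\tau n+k^2\le2\tau n$. So $S$ costs at most $n(\mathbb E\,d^*(b,c)+3\tau)$. For $x\in T$ we have $d^*(b,x)\ge\rho_x-r_T(b)$. Hence every M-assignment for $T$ costs at least $\lfloor n/k\rfloor\sum_x\rho_x-n(\mathbb E\,r_T+\tau)$. The claim follows because $\sum_x\rho_x\le k\le\tau n$. ∎

*Proof of Theorem 1.* Claims 2(b) and 3(c) give $\eta\|\rho-\sigma\|_1\le M+3k\tau$. Since $\gamma=\eta^2/2$, the plan of Claim 4 has advantage at least $-8\tau$ over every rival. By Claim 5, changing at most $(3\epsilon+2\tau)n$ votes brings the score of $S$ within $13\tau n$ of the optimum. As $2\tau+13k\tau\le\epsilon$, the following claim completes the proof.

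**Claim 6.** *In Approval-M, a committee $S$ whose score is $g$ below the optimum can be made to win by changing at most $kg$ votes.*

*Proof.* The score of a committee is the maximum flow in the following network. The source has a unit arc to each voter, and each voter has an infinite arc to each member she approves. Each member has an arc of capacity $\lfloor n/k\rfloor$ to the sink and a unit arc to an extra node. The extra node has an arc of capacity $n\bmod k$ to the sink.

Take a maximum integral flow for $S$, and let $B$ be the set of members that reach the sink in the residual network. The nodes that reach the sink are the sink, $B$, the voters approving someone in $B$, and possibly the extra node. They define a minimum cut. The same cut has the same capacity for every committee containing $B$, so no such committee beats $S$.

While some voter carries no flow and some $c\in B$ has been promoted fewer than $g$ times, promote $c$ in that voter's ballot and recompute the flow and $B$. Each step creates an augmenting path, so the score of $S$ rises by one. Other scores rise by at most one, and the scores of committees without $c$ do not change.

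The process stops within $kg$ steps. At that point either $S$ satisfies everyone, or every rival contains $B$ or omits a member promoted $g$ times. In each case $S$ wins. This proves the claim and Theorem 1. ∎

For Borda-M, Claim 2(b) is unavailable. Instead, rankings let us penalize a rival for every member of $S$ that it omits.

*Proof of Theorem 2.* Define the *loyal plan* as follows. Choose $c\in S$ uniformly. Rank $c$ first, then $C\setminus S$ in uniformly random order, and then the rest of $S$.

**Claim 7.** *The loyal plan has advantage at least $\frac j{8\lambda k}-\frac{2\lambda M}k$ over $T$.*

*Proof.* The plan has cost zero. The members of $S\setminus\{c\}$ have true cost at least $(m-k)/R\ge2$, so their terms in the maximum defining $r_T$ are at most $-1$. For $x\notin S$ and $z\ge0$,
$$\mathbb E\big(z-d^*(b,x)\big)_+\le\frac1{m-k}\sum_{i\ge1}(z-i/R)_+\le\frac{Rz^2}{2(m-k)}\le\frac{\lambda z^2}k.$$

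If $c\in T$, then $r_T\le\rho_c+\sum_{x\in T\setminus S}(\rho_x-d^*(b,x))_+$. Given $c$, its expectation is at most $\rho_c+\lambda M/k$.

If $c\notin T$, put $\xi=1/(4\lambda)$. Then $r_T\le-\xi+\sum_{x\in T\setminus S}(\rho_x+\xi-d^*(b,x))_+$. Given $c$, its expectation is at most
$$-\xi+2\lambda\xi^2+\frac{2\lambda M}k=-\frac1{8\lambda}+\frac{2\lambda M}k.$$
This second case has probability $j/k$. Averaging over $c$ proves the claim. ∎

Mix the plan of Claim 4 and the loyal plan in the ratio $1:\nu$, where $\nu=\eta/(4\lambda)$. The terms containing $M$ cancel. By Claim 2(a), the advantage over any $T\ne S$ is at least
$$\frac1{1+\nu}\Big(\frac{\eta j}{32\lambda^2k}-\frac{4\gamma j}{\eta k}-7\tau\Big)=\frac1{1+\nu}\Big(\frac{\eta j}{64\lambda^2k}-7\tau\Big)\ge5\tau.$$
The last step uses $j\ge1$ and $\eta/(\lambda^2k)=\Omega(\epsilon^3/(k\Lambda^3))$. By Claim 5, $S$ wins after at most $(3\epsilon+\nu+2\tau)n\le5\epsilon n$ changes. ∎

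### 3.2 Lower Bounds

A matching in a graph is *induced* if its endpoints span no other edges. We show that dense graphs made of large induced matchings force large memory for Approval-M.

**Theorem 3.** *Let $m\ge k^2\epsilon^{-4}$. Suppose a bipartite graph has at most $k/5$ left vertices and at most $m/2$ right vertices, and its $e$ edges are partitioned into induced matchings of size $r\ge1000\max\{1,\epsilon k\}$. Then, for infinitely many $n$, every $\epsilon$-approximate streaming algorithm for Approval-M needs*
$$\Omega\Big(e\Big(\frac r{\epsilon k}\Big)^2\log m\Big)$$
*bits. The same holds for algorithms that only return, with probability $2/3$, a committee whose score is within $2\epsilon n$ of the optimum.*

*Proof.* One changed vote moves every score by at most one, so it suffices to prove the last statement.

Call the $K$ left vertices *groups*. Let $B$ be the largest power of two not exceeding $(r/(400\epsilon k))^2$, so $4\le B\le\epsilon^{-2}$. Put $h=\lfloor\frac12\log m\rfloor$ and $L=Bh$. Let $\mathcal B$ be the set of the $B-1$ nonconstant rows of the Sylvester–Hadamard matrix of order $B$. These are orthogonal sign vectors, each summing to zero.

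Let $n$ be any multiple of $2kL$. We measure weights of voters, and scores, in units of $n/k$. Each member then has capacity one, and the electorate has weight $k$.

The candidates are:

- the right vertices of the graph;
- a *selector* $(g,\beta,s)$ for each group $g$, each $\beta\in\mathcal B$ and each $s\in\{\pm1\}^h$;
- an *absorber* for each group, $K$ *universal* candidates and $k$ *fillers*.

These number at most $m/2+KB\sqrt m+2K+k\le m$. We add unapproved candidates to reach $m$.

**Alice's votes.** Alice has an independent uniform vector $z_{gx}\in\{\pm1\}^{[B]\times[h]}$ for each edge $gx$. For each group $g$ and each $(i,l)\in[B]\times[h]$, she inserts voters of total weight $1/(2L)$. They approve the neighbours $x$ of $g$ with $z_{gx}(i,l)=1$, the selectors $(g,\beta,s)$ with $\beta_is_l=-1$, the absorber of $g$, and all universal candidates. Each group has weight $1/2$.

**Bob's votes.** A *query* consists of one of the induced matchings and a row $\beta\in\mathcal B$. Write $x(g)$ for the partner of a matched group $g$. For sign vectors $\mathbf s=(s_g)$, indexed by the matched groups, let
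$$\mathrm{corr}(\mathbf s)=\sum_g\langle z_{gx(g)},\beta\otimes s_g\rangle.$$
Let $u(\mathbf s)$ be the weight of the voters in matched groups $g$ who approve neither $x(g)$ nor $(g,\beta,s_g)$. The indicator of this event is $(1-z_{gx(g)}(i,l))(1+\beta_is_{g,l})/4$. Since $\beta$ sums to zero,
$$u(\mathbf s)=u_0-\frac{\mathrm{corr}(\mathbf s)}{8L},\tag{5}$$
where $u_0$ does not depend on $\mathbf s$. Put $u^*=\min u$ and $\theta=\lceil u^*\rceil-u^*$. The number $\theta$ has at most $2L$ possible values, and Alice will send it to Bob.

Bob inserts the following *blocks* of voters, each of weight $1/2$:

- for each matched $g$, a block approving only $x(g)$, and a block approving exactly the selectors $(g,\beta,\cdot)$;
- for each unmatched group, a block approving only its absorber;
- for each filler, a block approving only that filler.

He also inserts weight $\theta$ of voters who approve exactly the universal candidates. The weight so far is at most $3K/2+k/2+1\le k$, and he completes the stream with empty ballots.

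From a committee $W$, Bob reads off sign vectors $\mathbf s^W$. If $W$ contains exactly one selector $(g,\beta,s)$, he sets $s^W_g=s$. Otherwise he takes the all-ones vector.

**Claim 8.** *Every committee $W$ has score at most $(k+K+\theta-u(\mathbf s^W))/2$, and some committee has score at least $(k+K+\theta-u^*)/2$.*

*Proof.* For the second part, elect the partners, selectors attaining $u^*$, the absorbers of unmatched groups, and $\lceil u^*\rceil$ universal candidates. This uses at most $3K\le k$ seats, and fillers take the rest. Each non-universal member takes his block. The partners, selectors and absorbers have room for all of Alice's voters except weight $u^*$. The universal members take the remaining weight $u^*+\theta$. The satisfied weight is $(k-u^*-\theta)/2+K/2+\theta$, as claimed.

For the first part, fix an M-assignment for $W$. Let $b_c\le1/2$ be the weight of block voters satisfied by $c$, and let $a_c$ be the weight of the other voters satisfied by $c$. The total satisfaction is
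$$\frac k2+\frac12\sum_ca_c+\sum_c\Big(b_c+\frac{a_c}2-\frac12\Big),\qquad\text{where }\sum_ca_c\le\frac K2+\theta.$$

Call a member *shared* if he is a partner, the absorber of an unmatched group, or the only selector $(g,\beta,\cdot)$ in $W$ for a matched $g$. A shared member contributes at most $a_c/2$ to the last sum.

The other members contribute at most zero in total. A filler has $a_c=0$. Two or more selectors sharing a block contribute at most $\frac12+\frac14-1$ together. Every remaining member has $b_c=0$ and $a_c\le1$.

Because the matching is induced, a matched group $g$ approves no partner other than $x(g)$. Hence the values $a_c$ of the shared members sum to at most $K/2-u(\mathbf s^W)$. Substituting gives the bound. ∎

**Extracting information.** Let $\mathrm{corr}^*=\max\mathrm{corr}$. If the algorithm succeeds, its output $W$ is within $2\epsilon k$ units of the optimum. Claim 8 and (5) then give $\mathrm{corr}(\mathbf s^W)\ge\mathrm{corr}^*-32\epsilon kL$. If it fails, we still have $\mathrm{corr}(\mathbf s^W)\ge-\mathrm{corr}^*$.

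The quantity $\mathrm{corr}^*$ is a sum of $rh$ terms, each distributed as $|X|$ for a sum $X$ of $B$ independent signs. By Hölder's inequality, $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{B/3}$. Also $32\epsilon kL\le0.08\,rh\sqrt B$. So every query satisfies
$$\mathbb E\,\mathrm{corr}(\mathbf s^W)\ge\tfrac13rh\sqrt{B/3}-32\epsilon kL\ge\tfrac1{10}rh\sqrt B.\tag{6}$$

There are $(B-1)e/r$ queries. Fix the algorithm's random bits so that the sum of (6) over the queries still holds. Alice's *message* consists of the memory state after her votes and the value $\theta$ for every query. The message determines the output for every query.

Define $Y\in\mathbb R^{eL}$ as follows. Its part on the edge $gx$ is $\sum_{\beta\in\mathcal B}\beta\otimes s^W_g$, where $W$ is the output for $\beta$ and the matching containing $gx$. By orthogonality and (6),
$$\|Y\|_2^2=e(B-1)Bh,\qquad\mathbb E\langle z,Y\rangle\ge\tfrac1{10}e(B-1)h\sqrt B.$$
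If there are $N$ possible messages, then (1) gives $\log N\ge\ln N\ge e(B-1)h/200$.

The values $\theta$ account for $\log(2L)\le3h$ bits per query, and so for at most $3e(B-1)h/1000$ bits in total. The memory state must therefore have $\Omega(eBh)$ bits. ∎

It remains to supply the graphs.

**Theorem 4.** *Let $k$ exceed a sufficiently large absolute constant, and let $m\ge k^2\epsilon^{-4}$. For infinitely many $n$, the algorithms of Theorem 3 need the following space.*

(a) *$\Omega\big((2a)^{-a}\epsilon^{-2}km\log m\big)$ bits, for every integer $a\ge1$ with $5a^a\le k$ and $m\ge2^{1+ak^{1/a}}$.*

(b) *$\epsilon^{-2}km\log m\,/\,2^{O(\sqrt{\log k})}$ bits, if $\epsilon\le2^{-c\sqrt{\log k}}$ for a suitable absolute constant $c$.*

*Proof.* In both parts we start from a graph with $F\le m/2$ right vertices and take $\lfloor m/(2F)\rfloor$ copies of its right side. This gives between $m/4$ and $m/2$ right vertices, and the copies of the matchings remain induced.

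For (a), let $q=\lfloor(k/5)^{1/a}\rfloor\ge a$ and $s=\lfloor q/(2a)\rfloor$. The left side is $[q]^a$, whose size $K$ lies between $k/14$ and $k/5$. A right vertex is a tuple $(X_1,\dots,X_a)$ of $(s+1)$-subsets of $[q]$, and its neighbourhood is $X_1\times\dots\times X_a$. There are at most $2^{aq}$ right vertices, each of degree $(s+1)^a\ge K/(2a)^a$.

For each tuple $(W_1,\dots,W_a)$ of $s$-subsets, match every $g\in\prod_i([q]\setminus W_i)$ to $(W_i\cup\{g_i\})_i$. The only neighbour of this right vertex in $\prod_i([q]\setminus W_i)$ is $g$, so the matching is induced. Every edge lies in exactly one such matching, given by $W_i=X_i\setminus\{g_i\}$. The matchings have size $(q-s)^a\ge K/2$, and Theorem 3 applies.

For (b), we use the construction of [18]. Let $N=\lfloor k/10\rfloor$. By Behrend's theorem [4], some $A\subseteq[N]$ of size $N/2^{O(\sqrt{\log N})}$ has no nontrivial three-term arithmetic progression. On the sides $[2N]$ and $[3N]$, take the edge-disjoint matchings $\{(x+y,x+2y):y\in A\}$ for $x\in[N]$.

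If $(x+y,x+2y')$ is an edge with $y,y'\in A$, then $2y'-y\in A$, which forces $y=y'$. So the matchings are induced. Apply Theorem 3 with $r=|A|$ and $e=\Omega(m|A|)$. ∎

Fix $0<\delta<1/2$. The lower bounds in Table 1 follow from part (a), by taking a constant $a>1/\delta$ and by taking $a=\lfloor\delta\log k/\log\log k\rfloor$, respectively. The first choice, together with Theorem 1, gives a tight bound.

**Corollary 1.** *Fix $\delta>0$. If $k$ is sufficiently large and $\log m\ge\max\{k^\delta,\epsilon^{-2}\log^7(k/\epsilon)\}$, then the worst-case space complexity of Approval-M over large elections is $\Theta(\epsilon^{-2}km\log m)$.*

The two ballot types also separate with polynomially many candidates, if $\epsilon$ decreases slowly. For $m=k^3$ and $\epsilon=2^{-c\sqrt{\log k}}$, Theorems 1 and 4(b) show that Approval-M takes $mk^{1\pm o(1)}$ bits. By Theorem 2, $mk^{o(1)}$ bits suffice for Borda-M.

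## 4 Discussion and Outlook

In the ranges above, equal quotas make approval ballots incompressible, while rankings can be cut short. The reason is that every ranking has a top, so some balanced assignment serves almost everyone from a short prefix of her ballot. An approval ballot gives no comparable indication of which approvals will be needed. We close with the cases that our results do not settle.

**Fewer candidates.** We have not determined the space complexity of Approval-M for fixed $\epsilon$ and $m$ polynomial in $k$. Theorem 3 converts denser graphs with linear-size induced matchings directly into stronger bounds in this range. We also do not know whether the $\epsilon^{-4}$ term of Theorem 1 is needed.

**Other committee sizes for Borda-M.** Theorem 2 does not cover committees smaller than about $\epsilon^{-1}\log(1/\epsilon)$ or larger than $\sqrt m$. Within its range we have no matching lower bound, since the $\Omega(m)$ bound of [10] is proved for $k=1$.

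**Running the rule itself.** Our algorithms optimize a regularized objective by exhaustive search. It is open whether an ordinary Monroe winner of a sample of the same size is $\epsilon$-winning.
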